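# ON HIDING A NON-GAUSSIAN DIRECTION FROM FLOW MATCHING: A THRESHOLD AT TIME ONE HALF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coupling used in flow matching determines how much of the velocity field is nonlinear. We ask how small this part can be over all couplings, under linear interpolation from standard Gaussian noise in $\mathbb R^r$. The target has $r-1$ standard Gaussian coordinates and one independent non-Gaussian coordinate, with variance at least one, all moments finite, and a positive $C^1$ density of finite Fisher information. On a training window $[a,1]$, the answer has a threshold at $a=1/2$. For $a<1/2$, every coupling leaves a nonlinear signal bounded below independently of $r$. For $a=1/2$, the least signal is $e^{-\Theta(\sqrt r)}$. For $a>1/2$, it is exponentially small, and we determine it up to a factor $O(r)$. The exponential rate is given by elliptic integrals and does not depend on the non-Gaussian law. The upper bounds come from explicit couplings built from plane rotations, while the lower bounds apply to arbitrary joint distributions.

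## 1 INTRODUCTION

Conditional flow matching regresses the displacement $X_1-X_0$ between data and noise on the interpolation $X_t=(1-t)X_0+tX_1$ (Lipman et al., 2023; Tong et al., 2024). Any joint law of $(X_0,X_1)$ with the correct marginals can be used. The *nonlinear signal* of such a coupling is the mean squared error of the best linear fit to its velocity field. It bounds what any network can gain over a linear model.

Anonymous (2026) computes this signal for a target with one non-Gaussian direction, called the feature. Write $\varepsilon_t=(1-t)/t$. Near the data endpoint, the signal is of order one under optimal-transport (OT) coupling and of order $\varepsilon_t^2$ under independent coupling. That paper then studies the resulting difference in training speed, at fixed times and on windows $[a,1]$.

These are two couplings among many. How far can the separation be pushed, and is there a signal that no coupling can remove?

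The Gaussian coordinates do not contribute to the signal under those two couplings, but they are decisive here. For $X_1=(W,G_1,\dots,G_{r-1})$ and a fresh Gaussian $N$, take $X_0=(G_1,\dots,G_{r-1},N)$. Then

$$\frac1t\sum_{j=1}^r(-\varepsilon_t)^{j-1}(X_t)_j=W-(-\varepsilon_t)^rN. \tag{1}$$

For any fixed $t>1/2$, a linear function of the input recovers $W$ with exponentially small error, so little remains for a nonlinear model to learn. We optimize this construction and prove lower bounds for every other coupling. Under Assumption 3.1, our contributions are as follows:

- We construct couplings whose nonlinear signal is controlled by a Blaschke product with prescribed real zeros (Proposition 1). The coupling in (1) already lowers the signal from $\varepsilon_t^2$ to $O(\varepsilon_t^{2r})$.
- We show that the least signal on $[a,1]$ is $\Theta(1)$, $e^{-\Theta(\sqrt r)}$, or $e^{-\Theta(r)}$ according as $a<1/2$, $a=1/2$, or $a>1/2$. In the last case we find the exact exponential rate (Theorem 1).
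- We show that the mechanism in (1) is necessary. A small signal forces the noise along the feature to be nearly a linear function of the Gaussian data coordinates (Theorem 2). This excludes entropic and minibatch OT, uniformly in the regularization and batch size.

## 2 RELATED WORK

**Flow matching and coupling.** The closest work is Anonymous (2026), from which we take the target model, the signal functional, and the training windows. Its Theorem 1 evaluates the signal for two couplings, and our Proposition 1 extends its score calculation. Other couplings are studied by Pooladian et al. (2023), Albergo et al. (2023), and Boïté et al. (2026). Zhang & Zheng (2026) ask when the velocity field determines the coupling. Tsimpos et al. (2026) give obstructions to trajectories that are straight in time, whereas we consider fields that are nearly linear in space. We are not aware of earlier bounds on the nonlinear signal over all couplings.

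**Non-Gaussian features and linear prediction.** Bardone et al. (2026) relate the order of a non-Gaussian statistic to the difficulty of learning it with a diffusion model. Characterizations of Gaussian laws by linear regression are classical (Kagan et al., 1973). Equation (1) is the inversion formula for a moving average, and the role of invertibility in linear prediction of non-Gaussian time series is well known (Rosenblatt, 2000). Our couplings use the lattice form of an all-pass filter (Gray & Markel, 1973).

**Rational approximation.** We choose the filter parameters from Zolotarev's problem (Akhiezer, 1990; Beckermann & Townsend, 2017). At the threshold, we use clustered nodes in the manner of Newman (1964) and Ganelius (1976). Lower bounds for rational functions through Green potentials are also classical (Gonchar, 1969). The new step is to extract, from an arbitrary coupling with small signal, a rational function to which this method applies.

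## 3 THE LEAST NONLINEAR SIGNAL OVER ALL COUPLINGS

### 3.1 Problem setup

**Target model.** Let $u=e_1$ be the feature direction, and write $v=(v_1,v^\perp)$ for $v\in\mathbb R^r$. The source and target are

$$X_0=(S,\widetilde G)\sim\mathcal N(0,I_r),\qquad X_1=(W,G),$$

where $G\sim\mathcal N(0,I_{r-1})$ is independent of $W$.

**Assumption 3.1.** The variable $W$ is centered and non-Gaussian, has all moments finite, and has variance $q\ge1$. It has a positive $C^1$ density $p$ with Fisher information $\mathcal I=\int (p')^2/p<\infty$.

Let $k\ge3$ be the least order at which the cumulant $\kappa:=\kappa_k(W)$ is nonzero. It exists because a Gaussian law is determined by its moments. The assumption covers the polynomial and sine links in Appendix A.3 of Anonymous (2026), and the cubic link has $k=4$. The density is used only for upper bounds.

**Nonlinear signal.** For a coupling $\gamma$ of these two laws, put $U=X_1-X_0$ and define

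$$\mathcal E_\gamma(t)=\min_{M\in\mathbb R^{r\times r}}\mathbb E\big|\mathbb E[U\mid X_t]-MX_t\big|^2,\qquad \mathcal S_r(a)=\inf_\gamma\int_a^1\mathcal E_\gamma(t)\,dt .$$

Anonymous (2026) embeds the target in a larger ambient space. This leaves $\mathcal E_\gamma$ unchanged whenever the extra noise coordinates are independent of $(X_0,X_1)$, as they are for both couplings considered there.

Throughout, $K$ denotes a positive constant that may change between lines. It may depend on the law of $W$, the window, and a fixed exponent $\theta$ used in Appendix B. It never depends on $r$ or $\gamma$.

### 3.2 Couplings that hide the feature

Given nodes $x_1,\dots,x_{r-1}>0$, set

$$c_j=\frac{1-x_j}{1+x_j},\qquad s_j=\sqrt{1-c_j^2},\qquad B(x)=\prod_{j=1}^{r-1}\frac{x-x_j}{x+x_j}.$$

Let $Z_r=N$ be a standard Gaussian independent of $X_1$. For $j=r-1,\dots,1$, define

$$Z_j=c_jZ_{j+1}+s_jG_j,\qquad \widetilde G_j=s_jZ_{j+1}-c_jG_j, \tag{2}$$

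and put $X_0=(Z_1,\widetilde G)$. This is an orthogonal image of $(G,N)$, so it is standard Gaussian.

**Proposition 1 (Signal of the lattice coupling).** Under Assumption 3.1, let $1/2<t\le1$, $z=\varepsilon_t$, and $x=2t-1$. The coupling (2) satisfies

$$\mathcal E_\gamma(t)\le 4\Big(\mathcal I-\frac1q\Big)\,z^2B(x)^2\,\frac{1-z^2}{1-z^2B(x)^2}. \tag{3}$$

*Sketch of the derivation.* The input determines $(W,G,N)$ up to one direction. Gaussian integration by parts shows that nonlinearity enters only through the $W$-component of this direction, which is $-zB(x)$. Appendix A.1 gives the proof. □

The last fraction in (3) is at most one. Taking every $x_j=1$ gives the coupling in (1), with $\mathcal E_\gamma(t)\le4(\mathcal I-1/q)\varepsilon_t^{2r}$.

### 3.3 The threshold at time one half

Let $\mathbf K(\lambda)=\int_0^{\pi/2}(1-\lambda^2\sin^2\varphi)^{-1/2}d\varphi$. For $1/2<a<1$, define

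$$\mu(\lambda)=\frac\pi2\,\frac{\mathbf K(\sqrt{1-\lambda^2})}{\mathbf K(\lambda)},\qquad \mu_a=\mu(\varepsilon_a).$$

This is the Grötzsch modulus: the unit disk slit along $[0,\varepsilon_a]$ is conformally equivalent to the annulus $\{1<|w|<e^{\mu_a}\}$.

**Theorem 1 (Least signal on a training window).** Suppose Assumption 3.1 holds.

(i) For every interval $J\subset[0,1/2]$ of positive length, all couplings in all dimensions satisfy $\int_J\mathcal E_\gamma\,dt\ge1/K$. In particular, for $0\le a<1/2$,

$$1/K\le\mathcal S_r(a)\le q+1.$$

(ii) As $r\to\infty$,

$$\exp\Big(-\Big(\frac{\pi k}{\sqrt{k-1}}+o(1)\Big)\sqrt r\Big)\le\mathcal S_r(1/2)\le\exp\big(-(2\pi+o(1))\sqrt r\big).$$

(iii) For $1/2<a<1$ and every $r\ge1$,

$$\frac{e^{-2\mu_ar}}{Kr}\le\mathcal S_r(a)\le Ke^{-2\mu_ar}.$$

*Sketch of the derivation.* The upper bounds in (ii) and (iii) follow by choosing the nodes in Proposition 1.

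For the lower bounds, a small signal means that the $k$-th cumulant tensor moves almost by a linear flow. For $t<1/2$, regression residuals extend holomorphically to the Gaussian endpoint with dimension-free bounds. Smallness propagates to that endpoint and forces $\kappa=0$, which gives (i).

Near the data endpoint, the tensor must instead stay almost rank one. It is also a polynomial of degree less than $k$ in $\varepsilon_t$, and these two facts constrain the cross-covariance. From this we construct rational functions of degree at most $r+k-1$ that are small on the window and of order one at points of the unit circle. Their degree limits how small the signal can be. Appendices A.2 and B give the proofs. □

For example, $e^{-2\mu_a}\approx0.013$ at $a=0.7$. For the cubic link, the two constants in (ii) are about $7.26$ and $6.28$.

### 3.4 Rigidity and training time

**Theorem 2 (Hiding requires reuse of the Gaussian coordinates).** Suppose Assumption 3.1 holds and fix $a<1$. Along any sequence of couplings, in any dimensions, with $\int_a^1\mathcal E_\gamma\,dt\to0$,

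$$\mathbb E(S-b\cdot G)^2\to0,\qquad\text{where } b=\mathbb E[SG].$$

Consequently, every coupling with $\mathbb E[SG]=0$ satisfies $\int_a^1\mathcal E_\gamma\,dt\ge1/K$.

The proof is in Appendix B.3. The independent coupling and the quadratic-cost OT, entropic OT, and expected minibatch OT couplings are invariant under $(G,\widetilde G)\mapsto(-G,-\widetilde G)$. They therefore have $b=0$.

A small signal also restricts training, whatever the architecture or the sharing of parameters across times. For a model $\widehat v_\Theta$, let

$$\mathcal J(\Theta)=\frac12\int_a^1\mathbb E|\widehat v_\Theta(X_t,t)-U|^2dt,$$

and let $\mathcal J_{\rm lin}$ be the loss of the best time-dependent linear field.

**Corollary 1 (Training after the linear fit).** Under Assumption 3.1, for $1/2<a<1$ there is a coupling with the following property. For every model with $C^1$ loss, once gradient flow has reached $\mathcal J\le\mathcal J_{\rm lin}$, it needs additional time at least $e^{2\mu_ar}/K$ to travel unit length in parameter space.

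*Proof.* Use the coupling attaining the upper bound in Theorem 1(iii). By orthogonality, $\mathcal J\ge\mathcal J_{\rm lin}-\frac12\int_a^1\mathcal E_\gamma$. The remaining dissipation $\int|\dot\Theta|^2ds$ is thus at most $Ke^{-2\mu_ar}$. Cauchy–Schwarz gives the claim. □

## 4 DISCUSSION AND LIMITATIONS

**Conclusions.** In this model, the signal gap between OT and independent coupling is far from the largest possible. On a fixed window $[a,1]$ with $a>1/2$, the gap between couplings can be exponential in the intrinsic dimension, and Theorem 1 gives the exact decay rate of the least signal. Any window that reaches below $t=1/2$ retains a dimension-free signal under every coupling.

**Limitations.** We do not determine the constant in Theorem 1(ii) or remove the factor $r$ in (iii). The lower bounds concern the available signal and do not assert that a particular learner finds it. They do not cover couplings that correlate the data with extra ambient noise coordinates. Finally, our couplings use knowledge of $u$, as population OT does, and the linear part of their velocity may still reveal $u$.

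## REFERENCES

N. I. Akhiezer. *Elements of the Theory of Elliptic Functions*. AMS, 1990.

M. S. Albergo, M. Goldstein, N. M. Boffi, R. Ranganath, and E. Vanden-Eijnden. Stochastic interpolants with data-dependent couplings. arXiv:2310.03725, 2023.

Anonymous. On feature learning in flow matching under different couplings. Submission to ICLR 2027, 2026.

L. Bardone, C. Merger, and S. Goldt. A theory of learning data statistics in diffusion models, from easy to hard. arXiv:2603.12901, 2026.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017. arXiv:1609.09494.

S. Boïté, J. Delon, and K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.

T. Ganelius. Rational approximation in the complex plane and on the line. *Ann. Acad. Sci. Fenn. Ser. A I Math.*, 1976.

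A. A. Gonchar. Zolotarev problems connected with rational functions. *Math. USSR-Sbornik*, 1969.

A. H. Gray and J. D. Markel. Digital lattice and ladder filter synthesis. *IEEE Trans. Audio Electroacoust.*, 1973.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

A.-A. Pooladian et al. Multisample flow matching: Straightening flows with minibatch couplings. *ICML*, 2023.

M. Rosenblatt. *Gaussian and Non-Gaussian Linear Time Series and Random Fields*. Springer, 2000.

A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.

P. Tsimpos, D. Sharp, and Y. Marzouk. One-step generative flows from unpaired data: Existence and obstructions. arXiv:2604.15439, 2026.

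R. Zhang and X. Zheng. When does flow matching identify the coupling? arXiv:2612.50449, 2026.

## A UPPER BOUNDS

### A.1 Proof of Proposition 1

Let $Y=X_1+zX_0=X_t/t$. Since $U=Y-X_0/t$,

$$\mathcal E_\gamma(t)=t^{-2}\min_M\mathbb E\big|\mathbb E[X_0\mid Y]-MY\big|^2.$$

Write $\mathbf g=(G,N)$ and $X_0=O\mathbf g$, with $O$ orthogonal.

**The unobserved direction.** Consider the kernel of the linear map $(W,\mathbf g)\mapsto Y$. By (2), the equation $G_j+z\widetilde G_j=0$ gives

$$G_j=-\frac{zs_j}{1-zc_j}Z_{j+1},\qquad Z_j=\frac{c_j-z}{1-zc_j}Z_{j+1}=\frac{x-x_j}{x+x_j}Z_{j+1}.$$

The remaining equation is $W=-zZ_1$. Hence the kernel is spanned by one vector $\nu=(\nu_W,\nu_{\mathbf g})$, with $N$-coordinate one and $\nu_W=-zB(x)$.

Put $m=|\nu_{\mathbf g}|^2$. On the kernel, $|X_1|^2=z^2|X_0|^2$, so $\nu_W^2+m-1=z^2m$. Therefore

$$m=\frac{1-z^2B(x)^2}{1-z^2}.$$

**The conditional mean.** The linear functional

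$$\psi=\frac{\nu_WW/q+\nu_{\mathbf g}\cdot\mathbf g}{\nu_W^2/q+m}$$

equals one at $\nu$. Thus $X_0-\psi\,O\nu_{\mathbf g}$ vanishes on the kernel and is a linear function of $Y$. It follows that $\mathcal E_\gamma(t)\le4m\,\mathbb E(\mathbb E[\psi\mid Y])^2$.

Let $\ell=p'/p$. For $\varphi\in C_c^\infty(\mathbb R^r)$, the derivative of $\varphi(Y)$ along $\nu$ is zero. Integration by parts gives

$$\mathbb E\big[\varphi(Y)\,(\nu_{\mathbf g}\cdot\mathbf g-\nu_W\ell(W))\big]=0.$$

Consequently,

$$\mathbb E[\psi\mid Y]=\frac{\nu_W\,\mathbb E[W/q+\ell(W)\mid Y]}{\nu_W^2/q+m}.$$

Since $\mathbb E[W\ell(W)]=-1$, we have $\mathbb E(W/q+\ell(W))^2=\mathcal I-1/q$. Jensen's inequality gives $\mathcal E_\gamma(t)\le4(\mathcal I-1/q)\nu_W^2/m$, which is (3). □

### A.2 Upper bounds in Theorem 1

**Part (i).** Under independent coupling, only the first velocity coordinate is nonlinear. Hence $\mathcal E_\gamma(t)\le\mathbb E(W-S)^2=q+1$.

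**Part (iii).** For $0<\lambda<1$, Zolotarev's solution provides $n$ nodes in $[\lambda,1]$ such that

$$\max_{x\in[\lambda,1]}\prod_{j=1}^n\Big(\frac{x-x_j}{x+x_j}\Big)^2\le4e^{-n\pi^2/\mu(\lambda)}$$

(Akhiezer, 1990; Beckermann & Townsend, 2017, Corollary 3.2). Take $\lambda=2a-1$ and $n=r-1$. Landen's identity $\mu(\lambda)\,\mu\big(\frac{1-\lambda}{1+\lambda}\big)=\pi^2/2$ gives $\pi^2/\mu(\lambda)=2\mu_a$. Now apply (3).

**Part (ii).** For large $r$, put $n=r-1$, $w=\log r$, $L=\pi\sqrt n-w$, and $x_{j+1}=e^{-L+\pi\sqrt j}$ for $0\le j<n$. Define

$$\varphi(s)=\log\coth(|s|/2),\qquad \varphi_w=\min(\varphi,w)\mathbf 1_{[-w,w]}.$$

Then $\int\varphi=\pi^2/2$ and $\int\varphi_w=\pi^2/2-O(1/r)$. The function $\varphi_w$ is even and has total variation $2w$. For $x=e^{-L+\sigma}$ with $0\le\sigma\le L$, comparison of the sum with an integral gives

$$
\begin{aligned}
-\log|B(x)|&\ge\sum_{j=0}^{n-1}\varphi_w(\sigma-\pi\sqrt j)
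\ge\frac2{\pi^2}\int_0^{\pi\sqrt n}s\,\varphi_w(\sigma-s)\,ds-2w\\
&\ge\frac{2\sigma}{\pi^2}\int\varphi_w-2w\ \ge\ \sigma-2w-K.
\end{aligned}
$$

For the third inequality, extend the integral to $\mathbb R$. This adds only nonpositive terms, because $\sigma+w\le\pi\sqrt n$. Thus $x|B(x)|\le Kr^2e^{-L}$ on $[e^{-L},1]$.

For every node, $1-B(x)^2\ge4xx_j/(x+x_j)^2$, while $1-z^2\le4x$. The last fraction in (3) is therefore at most $(x+x_j)^2/x_j$. For $x\le e^{-L}$, the first node bounds it by $4e^{-L}$. For $e^{-L}\le x\le1$, some node is within a factor $e^\pi$ of $x$ and bounds it by $Kx$. Hence

$$\int_{1/2}^1\mathcal E_\gamma\,dt\le Ke^{-2L}+K\int_{e^{-L}}^1x^2B(x)^2\,\frac{dx}x\le Kr^7e^{-2\pi\sqrt r}.\qquad\square$$

## B LOWER BOUNDS

Fix an arbitrary coupling and write

$$\Sigma=\operatorname{diag}(q,I_{r-1}),\qquad C=\mathbb E[X_0X_1^\top]=\begin{pmatrix}c&b^\top\\ d&F\end{pmatrix}.$$

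Matrix norms are operator norms. Bessel's inequality shows that $C_0=C\Sigma^{-1/2}$ is a contraction, and that

$$c^2/q+|b|^2\le1,\qquad bb^\top+F^\top F\preceq I,\qquad dd^\top/q+FF^\top\preceq I. \tag{4}$$

Dot products and cumulants are extended complex-multilinearly. We write $\operatorname{cum}(y^{[k-1]},Z)$ for the joint cumulant of $k-1$ copies of $y$ and one copy of $Z$, taken coordinatewise when $Z$ is a vector.

### B.1 Transport of cumulants

For $i\in\{0,1\}$ and real $z$, let $Y_z=X_i+zX_{1-i}$. Let $\eta_z=X_{1-i}-M_zY_z$ be the residual of linear regression on $Y_z$. For $z\ge0$, we have $X_t=Y_z/(1+z)$, where $t=1/(1+z)$ if $i=1$ and $t=z/(1+z)$ if $i=0$. In both cases,

$$\mathcal E_\gamma(t)=(1+z)^2\,\mathbb E\big|\mathbb E[\eta_z\mid Y_z]\big|^2.$$

Define

$$R_z(v)=\operatorname{cum}\big((v\cdot Y_z)^{[k-1]},\eta_z\big),\qquad \|R_z\|=\sup_{|v|=1}|R_z(v)|.$$

The moment–cumulant formula gives $\operatorname{cum}(y^{[k-1]},Z)=\mathbb E[A(y)Z]$, where $A$ is a polynomial of degree $k-1$ whose coefficients are polynomials in the moments of $y$. For unit $v$, each moment of $v\cdot X_0$ and $v\cdot X_1$ is bounded independently of $r$. Cauchy–Schwarz, applied in each unit output direction, yields

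$$\|R_z\|\le K\quad(-1\le z\le1),\qquad \|R_z\|\le K\sqrt{\mathcal E_\gamma(t)}\quad(0\le z\le1). \tag{5}$$

Set $z_*=1/(2\sqrt q)$. On $[0,z_*]$ we have $\operatorname{Cov}(Y_z)\succeq I/4$. Let $P_z$ solve $P_z'=M_zP_z$ with $P_0=I$. Then $M_z$, $P_z$, $P_z^{-1}$, and their derivatives of each fixed order are bounded on this interval, independently of $r$ and $\gamma$.

**Lemma B.1.** For $0\le z\le z_*$ and $v\in\mathbb R^r$,

$$\big|\kappa_k(v\cdot Y_z)-\kappa_k(v\cdot P_zX_i)\big|\le K|v|^k\int_0^z\|R_s\|\,ds.$$

*Proof.* Put $v_s=P_s^{-\top}P_z^\top v$. Then $v_s'=-M_s^\top v_s$, so $(v_s\cdot Y_s)'=v_s\cdot\eta_s$. By multilinearity, the derivative of $\kappa_k(v_s\cdot Y_s)$ is $k\,v_s\cdot R_s(v_s)$. Integrate from $0$ to $z$. □

### B.2 Lower bound in Theorem 1(i)

Take $i=0$. Suppose $\int_J\mathcal E_\gamma\to0$ along a sequence of couplings. By (5), $\|R_z\|\to0$ in $L^2(J')$ for a fixed compact interval $J'\subset(0,1)$ of positive length.

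Write $C=C_0+\tau u^\top$ with $\tau=(\sqrt q-1)C_0u$, and define

$$D(z)=1+zu^\top(I+zC_0)^{-1}\tau,\qquad \Gamma(z)=D(z)\,(C^\top+z\Sigma)(I+zC)^{-1}.$$

The Sherman–Morrison formula gives

$$D(z)(I+zC)^{-1}=D(z)(I+zC_0)^{-1}-z(I+zC_0)^{-1}\tau u^\top(I+zC_0)^{-1}.$$

Thus $D$ and $\Gamma$ are holomorphic for $|z|<1$ and bounded by $K(1-|z|)^{-2}$.

Put $\Lambda_z=D(z)X_1-\Gamma(z)X_0$ and $\Psi(z)=D(z)I+z\Gamma(z)$. We have $\mathbb E[X_0Y_z^\top]=I+zC$ and $\mathbb E[X_1Y_z^\top]=C^\top+z\Sigma$, so $\Lambda_z$ is uncorrelated with $Y_z$. Also $\Lambda_z=\Psi(z)X_1-\Gamma(z)Y_z$. Hence $\Lambda_z=\Psi(z)\eta_z$ for real $z$.

Choose arbitrary real unit vectors $v,e$ for each coupling in the sequence. The functions

$$z\mapsto\operatorname{cum}\big((v\cdot Y_z)^{[k-1]},e\cdot\Lambda_z\big)$$

are holomorphic and locally uniformly bounded in the disk. For real $z$ they equal $e\cdot\Psi(z)R_z(v)$, so they tend to zero in $L^2(J')$. By Montel's theorem and the identity theorem, they tend to zero locally uniformly. Since $v,e$ were arbitrary, the convergence is uniform in them.

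As $\Psi(0)=I$, there is a fixed $z_1\in(0,z_*]$ with $\|\Psi(z)^{-1}\|\le2$ on $[0,z_1]$. Therefore $\|R_z\|\to0$ uniformly there. Since $X_0$ is Gaussian, Lemma B.1 gives $\kappa_k(S+zW)\to0$ uniformly on $[0,z_1]$. This is impossible for polynomials of degree $k$ with fixed leading coefficient $\kappa\ne0$. □

### B.3 Rigidity at the data endpoint

From now on, $i=1$ and $a\in[1/2,1)$ is fixed. Consider a sequence of couplings and positive numbers $\Delta$ such that

$$\int_a^1\mathcal E_\gamma\,dt\le\Delta^2,\qquad \Delta\to0. \tag{6}$$

The dimension may vary along the sequence. Put $y_z=W+zS$ and

$$\phi_j(z)=\operatorname{cum}(y_z^{[k-1]},X_j)\quad(j=0,1),\qquad h(z)=R_z(u).$$

The $\phi_j$ are vector polynomials of degree at most $k-1$. By (5), $\|h\|_{L^2[0,\varepsilon_a]}\le K\Delta$. We repeatedly use the equivalence of norms on scalar polynomials of bounded degree.

**Lemma B.2.** Under (6), for every fixed $0<\theta<1/k$, uniformly on $|z|\le1$,

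$$|d|+|\phi_0^\perp(z)|+|\phi_1^\perp(z)|=O(\Delta^\theta), \tag{7}$$

$$|b|\to1,\qquad c\to0,\qquad u\cdot\phi_0(z)\to0,\qquad u\cdot\phi_1(z)\to\kappa. \tag{8}$$

*Proof.* Let $w_z=P_zu$ and $\alpha(z)=u\cdot w_z$. Fix $0<z_1\le\min(z_*,\varepsilon_a)$, independent of the coupling, such that $\alpha\ge1/2$ on $[0,z_1]$. We work on this interval.

**The feature direction barely turns.** Since $\kappa_k(v\cdot X_1)=\kappa v_1^k$, Lemma B.1 and polarization give, for unit vectors $v^{(1)},\dots,v^{(k)}$,

$$\operatorname{cum}(v^{(1)}\cdot Y_z,\dots,v^{(k)}\cdot Y_z)=\kappa\prod_{l=1}^k(v^{(l)}\cdot w_z)+O(\Delta). \tag{9}$$

Take a unit vector $e\perp u$ and put $\beta(z)=e\cdot w_z$. Let $p_j(z)$ be the cumulant in (9) with $j$ copies of $e$ and $k-j$ copies of $u$. Then

$$p_j=\kappa\alpha^{k-j}\beta^j+O(\Delta),\qquad p_0^{k-1}p_k-p_1^k=O(\Delta).$$

Each $p_j$ is a polynomial with bounded coefficients. Its degree is at most $k-1$, because its $z^k$ coefficient is a $k$-th cumulant of the Gaussian vector $X_0$. Also $p_0(0)=\kappa$, $p_1(0)=0$, and eventually $|p_0|\ge1/K$.

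We claim that $\delta:=\sup|p_1|$ is $O(\Delta^{1/k})$, uniformly in $e$. Otherwise $\Delta/\delta^k\to0$ along a subsequence, for some choice of $e$. The polynomials $p_0$, $p_1/\delta$, and $p_k/\delta^k$ are then bounded. Their subsequential limits satisfy

$$\bar p_0^{\,k-1}\bar p_k=\bar p_1^{\,k},\qquad \bar p_0(0)\ne0,\qquad \bar p_1(0)=0,\qquad \bar p_1\not\equiv0.$$

Thus $\bar p_k$ is a nonzero polynomial of degree less than $k$ with a zero of order at least $k$, a contradiction.

It follows that $\sup|\beta|=O(\Delta^{1/k})$. The interpolation inequality $\|\beta'\|_\infty\le K_j\|\beta\|_\infty^{1-1/j}\|\beta\|_{C^j}^{1/j}$, with $j$ large, gives $\sup|\beta'|=O(\Delta^\theta)$. Since $w_0'=C\Sigma^{-1}u=(c,d)/q$, we get $|d|=O(\Delta^\theta)$.

Next, $X_0=M_zY_z+\eta_z$ and (9) give

$$e\cdot\phi_0=\kappa\alpha^{k-1}\beta'+e\cdot h+O(\Delta).$$

The polynomial $e\cdot\phi_0$ is thus $O(\Delta^\theta)$ in $L^1[0,z_1]$, and hence on the unit disk. Finally, $e\cdot\phi_1=p_1-z\,e\cdot\phi_0$. This proves (7).

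**The noise along the feature.** Put $m(z)=u\cdot M_zu$. Since $w_z^\perp$ and its derivative tend to zero,

$$M_zu=mu+o(1),\qquad \alpha'=m\alpha+o(1).$$

Let $\vartheta=\operatorname{Cov}(Y_z)^{-1}u$, so $|\vartheta|\le K$ and $\vartheta_1\ge1/K$. We have $M_z=(C+zI)\operatorname{Cov}(Y_z)^{-1}$ and $\operatorname{Cov}(Y_z)=(\Sigma+zC^\top)+z(C+zI)$. Therefore

$$(C+zI)\vartheta=mu+o(1),\qquad (\Sigma+zC^\top)\vartheta=(1-zm)u+o(1). \tag{10}$$

As $d\to0$, the perpendicular components give

$$(F+zI)\vartheta^\perp=o(1),\qquad \vartheta^\perp=-z\vartheta_1(I+zF^\top)^{-1}b+o(1).$$

Hence $(F+zI)(I+zF^\top)^{-1}b\to0$ for each fixed $z\in(0,z_1]$. This vector is within $Kz$ of $Fb$, so $Fb\to0$. Consequently,

$$b^\top(I+zF^\top)^{-1}b=|b|^2-z(Fb)^\top(I+zF^\top)^{-1}b=|b|^2+o(1).$$

Put $\sigma=1-|b|^2$ and $Q(z)=q+2cz+\sigma z^2$. The first components of (10) become

$$m=(c+\sigma z)\vartheta_1+o(1),\qquad 1-zm=(q+cz)\vartheta_1+o(1).$$

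Thus $Q\vartheta_1=1+o(1)$ and $m=Q'/(2Q)+o(1)$. Integrating the equation for $\alpha$ gives $\alpha^2=Q/q+o(1)$, and so

$$p_0^2=\kappa^2(Q/q)^k+o(1).$$

The left side has degree at most $2k-2$. Comparing coefficients of $z^{2k}$ gives $\sigma\to0$. Then $c\to0$ by (4), so $\alpha\to1$ and $p_0\to\kappa$. The identities $u\cdot\phi_0=p_0'/k$ and $u\cdot\phi_1=p_0-zp_0'/k$ complete the proof of (8). □

*Proof of Theorem 2.* We may increase $a$ to at least $1/2$. By Lemma B.2, $\mathbb E(S-b\cdot G)^2=1-|b|^2\to0$. No sequence with $b=0$ can satisfy this, which gives the uniform lower bound. □

### B.4 Rational test functions

Let $\mathbb T$ be the unit circle and $n=r+k-1$.

**Lemma B.3.** Assume (6) and fix $0<\theta<1/k$. For each coupling far enough along the sequence, there are

- points $\omega_1,\dots,\omega_n\in\{|z|\ge1\}\cup\{\infty\}$, forming a list invariant under conjugation, and
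- a function $V\ge1$ on $\mathbb T$ with $\int_{\mathbb T}V^2\,|dz|\le Kr$,

with the following property. For almost every $z_0\in\mathbb T$ with $V(z_0)\le\Delta^{-\theta}$, there is a rational function $f$, with poles among the $\omega_j$ counting multiplicity, such that

$$|f(z_0)|\ge\frac{|\kappa|}{2q},\qquad |f(z)|\le KV(z_0)\frac{|z-z_0|}{1-|z|}\,|h(z)|\quad(-1<z<1). \tag{11}$$

*Proof.* For all but finitely many $z_0\in\mathbb T$, define

$$\zeta=\big(1,\,-(F^\top+z_0I)^{-1}b\big),\qquad \chi=\big(1,\,-z_0(I+z_0F)^{-1}d\big),$$

and set $V(z_0)=1+|\zeta^\perp|+|\chi^\perp|$. By (4) and telescoping,

$$\sum_{j\ge0}|(F^\top)^jb|^2\le\operatorname{tr}\sum_{j\ge0}(F^\top)^j(I-F^\top F)F^j\le r.$$

Similarly, $\sum_j|F^jd|^2\le qr$. Parseval's identity on smaller circles and Fatou's lemma give $\int_{\mathbb T}V^2\le Kr$.

Define

$$\xi(z)=-(\Sigma+zC)^{-1}(C^\top+zI)\zeta,\qquad f(z)=\zeta\cdot\phi_0(z)+\xi(z)\cdot\phi_1(z).$$

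Since $\Sigma+zC=(\Sigma^{1/2}+zC_0)\Sigma^{1/2}$ and $q\ge1$, we have $\|(\Sigma+zC)^{-1}\|\le(1-|z|)^{-1}$ in the disk. By Cramer's rule, $f$ is a polynomial of degree at most $n$ divided by $\det(\Sigma+zC)$. Take the $\omega_j$ to be the zeros of this determinant, padded with copies of $\infty$. They do not depend on $z_0$.

**The value on the circle.** Block multiplication gives $(C^\top+z_0I)\zeta=\sigma_0u$ and $(\Sigma+z_0C)\chi=\sigma_1u$, where

$$\sigma_0=z_0+c+d\cdot\zeta^\perp,\qquad \sigma_1=q+z_0c+z_0\,d\cdot\overline{\zeta^\perp}.$$

Here we used $b\cdot\chi^\perp=d\cdot\overline{\zeta^\perp}$, which follows from $z_0^{-1}=\bar z_0$.

Apply Lemma B.2 with an exponent strictly between $\theta$ and $1/k$. Uniformly on $\{V\le\Delta^{-\theta}\}$, we obtain $\sigma_0=z_0+o(1)$ and $\sigma_1=q+o(1)$. The number $\sigma_1$ is the Schur complement of $I+z_0F$ in $\Sigma+z_0C$. This matrix is therefore invertible, and $\xi(z_0)=-(\sigma_0/\sigma_1)\chi$. Using (7) and (8) again,

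$$f(z_0)=-\kappa z_0/q+o(1).$$

**The bound on the real axis.** For $-1<z<1$, the variable $Z=\xi(z)\cdot X_1+\zeta\cdot X_0$ satisfies

$$\mathbb E[Y_zZ]=(\Sigma+zC)\xi(z)+(C^\top+zI)\zeta=0.$$

Since $Z=\xi(z)\cdot Y_z+(\zeta-z\xi(z))\cdot X_0$, it follows that $Z=(\zeta-z\xi(z))\cdot\eta_z$. Taking the cumulant with $y_z^{[k-1]}$ gives

$$f(z)=(\zeta-z\xi(z))\cdot h(z).$$

Finally,

$$\xi(z)-\xi(z_0)=-(z-z_0)(\Sigma+zC)^{-1}\big(\zeta+C\xi(z_0)\big).$$

We have $|\zeta|+|\xi(z_0)|\le KV(z_0)$ and $|z-z_0|\ge1-|z|$, so (11) follows. □

We apply this lemma on a slit sphere $\Omega=\widehat{\mathbb C}\setminus E$, with $E=[0,\varepsilon_a]$ or $E=[-1,1]$. Let $g$ be its Green function, set to zero when the pole lies on $E$. Let $H_{z_0}$ be harmonic measure from $z_0$, summed over both sides of the slit. Define

$$\Phi(z_0)=\sum_{j=1}^ng(z_0,\omega_j)\ge0.$$

The Poisson–Jensen formula gives $\log|f(z_0)|\le\int\log|f|\,dH_{z_0}+\Phi(z_0)$. Zeros or poles on the slit are allowed, since the Joukowski map turns $f$ into a rational function on the disk. By (11), for almost every $z_0\in\mathbb T$ with $V(z_0)\le\Delta^{-\theta}$,

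$$\Phi(z_0)\ge-\int\log|h|\,dH_{z_0}-\int\log\frac{|z-z_0|}{1-|z|}\,dH_{z_0}(z)-\log V(z_0)-K. \tag{12}$$

Below, $L=\log(1/\Delta)$.

### B.5 Lower bound in Theorem 1(iii)

If the bound fails, there is a sequence satisfying (6) with $\Delta^2re^{2\mu_ar}\to0$. Take $E=[0,\varepsilon_a]$ and $\theta=1/(2k)$.

For $z_0\in\mathbb T$, the density of $H_{z_0}$ is at most $K/\sqrt{z(\varepsilon_a-z)}$, which belongs to $L^{4/3}(E)$. The inequalities of Jensen and Hölder give

$$\int\log|h|\,dH_{z_0}\le2\log\int|h|^{1/2}dH_{z_0}\le-L+K.$$

The second integral in (12) is bounded because $\varepsilon_a<1$. Hence

$$\Phi\ge L-\log V-K\qquad\text{a.e. on }\{V\le\Delta^{-\theta}\}. \tag{13}$$

Let $\psi$ map the slit disk conformally onto $\{1<|w|<e^{\mu_a}\}$, sending the slit to the inner circle. It extends analytically across $\mathbb T$. Consider the function equal to $\log|\psi|$ in the slit disk and to $\mu_a$ outside the disk. It is bounded and superharmonic on $\Omega$, with zero boundary values. It is therefore the Green potential of its Riesz measure

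$$d\varpi=\frac1{2\pi}|\psi'/\psi|\,|dz|,$$

a probability measure on $\mathbb T$ with bounded density. In particular, $\int\Phi\,d\varpi=n\mu_a$.

The bound on $\int V^2$ gives $\varpi\{V>\Delta^{-\theta}\}\le Kr\Delta^{2\theta}$ and $\int\log V\,d\varpi\le\frac12\log r+K$. Integrating (13), and using $\Phi\ge0$ elsewhere,

$$n\mu_a\ge L-KLr\Delta^{2\theta}-\tfrac12\log r-K.$$

Eventually $r\le L/\mu_a$, so $Lr\Delta^{2\theta}\to0$. Thus $L\le\mu_ar+\frac12\log r+K$, contradicting the choice of the sequence. □

### B.6 Lower bound in Theorem 1(ii)

Suppose (6) holds with $a=1/2$ and $L=\lambda\sqrt r$, for a fixed $\lambda>0$ and a sequence $r\to\infty$. It suffices to show that $2\lambda\le\pi k/\sqrt{k-1}$.

Fix $0<\theta<1/k$, take $E=[-1,1]$, and use the coordinate $x=(1-z)/(1+z)$. Then $\Omega$ becomes $\mathbb C\setminus[0,\infty)$, which $\log x$ maps onto the strip $0<\operatorname{Im}\log x<2\pi$. The circle becomes the imaginary axis, and the poles lie in $\operatorname{Re}x\le0$. Parametrize $z_0$ by $x_0=iy$ with $y=e^{-s}$, and regard $\Phi$ and $V$ as functions of $s$.

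**The total potential.** Consider a pole at height $\varphi\in[\pi/2,3\pi/2]$ in the strip. The horizontal integral of its Green function solves $-\mathsf G''=2\pi\delta_\varphi$ on $(0,2\pi)$ with zero boundary values. At height $\pi/2$ it equals $\frac\pi2(2\pi-\varphi)$.

A conjugate pair has heights $\varphi$ and $2\pi-\varphi$, so it contributes $\pi^2$. A real pole contributes at most $\pi^2/2$. Therefore

$$\int_0^\infty\Phi\,ds\le\frac{n\pi^2}2. \tag{14}$$

**The pointwise bound.** Let $s\ge0$. By translation invariance of the strip, under $H_{z_0}$ the variable $\tau=\log(x/y)$ has a fixed symmetric density bounded by $Ke^{-|\tau|/2}$. Moreover,

$$\frac{|z-z_0|}{1-|z|}\le\frac{x+y}{\min(x,1)}\le2e^{|\tau|}.$$

The second integral in (12) is thus at most $K$.

Put $\varrho=H_{z_0}\{x\le1\}$. Then $\varrho\ge1/2$ and $1-\varrho\le Ke^{-s/2}$. Since $x\,dH_{z_0}\le K\,dx$, (5) and (6) give

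$$\int_{x\le1}x|h|^2\,dH_{z_0}\le K\Delta^2.$$

Apply Jensen's inequality on $\{x\le1\}$ and use $|h|\le K$ elsewhere. This gives

$$
\begin{aligned}
\int\log|h|\,dH_{z_0}&\le\frac\varrho2\log\frac{K\Delta^2}\varrho+\frac12\int_{x\le1}\log\frac1x\,dH_{z_0}+K\\
&\le-\varrho L+\frac s2+K.
\end{aligned}
$$

By (12), almost everywhere on $\{V\le e^{\theta L}\}$,

$$\Phi\ge L-\frac s2-\log V-KLe^{-s/2}-K. \tag{15}$$

**Integration over scales.** For $y\le1$, arc length on $\mathbb T$ is comparable to $dy$. Hence $\int_0^\infty V^2e^{-s}ds\le Kr$. By Markov's inequality, $V\le\sqrt r\,e^{s/2}$ outside a set of $s\ge0$ of measure at most $K$. For almost every remaining $s\le2\theta L-\log r$, inequality (15) applies and yields

$$\Phi\ge L-s-\tfrac12\log r-KLe^{-s/2}-K.$$

Integrating and using (14),

$$\frac{(r+k-1)\pi^2}2\ge\int_0^{2\theta L}(L-s)\,ds-O(L\log r)=2\theta(1-\theta)L^2-O(L\log r).$$

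Divide by $r$ and let $r\to\infty$. We obtain $2\lambda\le\pi/\sqrt{\theta(1-\theta)}$. Letting $\theta\uparrow1/k$ gives $2\lambda\le\pi k/\sqrt{k-1}$ and completes the proof of Theorem 1. □
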